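# Nearly Optimal Low Discrepancy Grids for Solving Continuous-State, Discrete-Action Markovian Decision Problems of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how much a good grid can achieve when policy iteration is used to solve a discounted Markovian decision problem with finitely many actions and state space $[0,1]^d$, $d\ge2$. Rust (1997b) argued that low discrepancy grids of $N$ points converge at nearly rate $1/N$, and suggested that they may break the curse of dimensionality on average. I study problems whose utilities and transition densities have bounded Hardy–Krause variation. Among discretizations chosen without reference to the utility function, the smallest worst case error is of order $N^{-1/2-1/(2d)}$, up to logarithmic factors. There exist low discrepancy grids that attain this rate. The same grids break the curse of dimensionality in the *worst case*, provided the variation bounds and the number of actions grow polynomially in $d$. Given any prior on problems with bounded Lipschitz norms, they can also be chosen to have average error of order $N^{-1/2-1/d}$, up to logarithms. The Sobol' and Tezuka grids behave very differently. Their worst case rate is $N^{-1/d}$, up to logarithms, and when $N$ runs through the powers of their base this exponent is attained by a single problem with continuously differentiable utility.

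## 1. Introduction

This paper is concerned with the choice of grid for a *discrete decision process* (DDP) with state space $S=[0,1]^d$, actions $a\in\{1,\dots,m\}$, utility $u$, transition density $p$ and discount factor $\beta\in(0,1)$. Throughout, $d\ge2$ and $m\ge2$. The value function solves Bellman's equation

$$V(s)=\Gamma(V)(s)\equiv\max_a\Big[u(s,a)+\beta\int V(s')p(s'|s,a)\,ds'\Big].\tag{1.1}$$

Given a grid $P=\{s_1,\dots,s_N\}$, replace the integral by $\sum_iV(s_i)p_N(s_i|s,a)$, where

$$p_N(s_i|s,a)=\frac{p(s_i|s,a)}{\sum_kp(s_k|s,a)}.\tag{1.2}$$

Use equal probabilities if the denominator is zero. This defines a contraction $\Gamma_N$ with fixed point $V_N$. Policy iteration computes $V_N$ exactly on the grid, and the equation $V_N=\Gamma_N(V_N)$ extends it to $S$. Accuracy is measured by $\|V-V_N\|$, where $\|\cdot\|$ is the supremum norm.

Rust (1997a) showed that random grids have expected error $O(N^{-1/2})$ for Lipschitz problems. Rust (1997b) compared them with the *low discrepancy grids* of Sobol' and Tezuka and found the latter more accurate. He explained this by the Koksma–Hlawka inequality, which gives the rate $(\log N)^d/N$, and conjectured that low discrepancy grids break the curse of dimensionality in an average case sense.

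That explanation needs the unknown integrand $V(\cdot)p(\cdot|s,a)$ to have bounded variation. The maximum in (1.1) can destroy this property even when $u$ and $p$ are smooth (see Owen, 2005, for the variation of functions with kinks). Rust's two-dimensional test problems do not reveal the difficulty, because their value functions are sums of functions of one variable.

I place the bounded variation assumption on the primitives $u$ and $p$ instead. Up to powers of $\log N$, the worst case error over this class of problems is

$$\sup\|V-V_N\|\approx\begin{cases}N^{-1/d}&\text{for Sobol', Tezuka and Halton grids,}\\ N^{-1/2}&\text{for random grids, in expectation,}\\ N^{-1/2-1/(2d)}&\text{for the best grids.}\end{cases}\tag{1.3}$$

The last line is the main result. The lower bound (Theorem 3.1) applies to every grid and every choice of transition probabilities made without reference to $u$. This includes all five methods compared by Rust, and it is the natural setting when one discretization is reused for many utility functions, as in structural estimation.

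The upper bound (Theorem 4.1) is attained by low discrepancy grids. Their worst case error is also at most $\sqrt{d/N}$ times a polynomial in $m$, $1/(1-\beta)$ and the variation bound. For any given prior on Lipschitz problems, they can be chosen to converge on average faster than random grids, again with polynomial constants. Thus Rust's conjecture holds for suitably chosen low discrepancy grids.

For the grids he used, it fails under some priors. Theorem 5.2 gives a prior on problems that are both Lipschitz and of bounded variation under which these grids have exponent $1/d$, on average and for almost every fixed problem.

These results complement the following earlier work.

- Chow and Tsitsiklis (1989) proved that deterministic methods suffer from the curse of dimensionality on Lipschitz problems in the worst case. There is no conflict, since their class is different.
- Rust, Traub and Woźniakowski (2002) broke the curse in the worst case using weighted Sobolev spaces. Their approach needs a value function with mixed derivatives, such as arises when the maximum is smoothed. Here it is not smoothed.
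- Kristensen *et al.* (2021) and Belomestny, Schoenmakers and Zorina (2025) obtain the rate $N^{-1/2}$ for extensions of the random grid method. Beck *et al.* (2025) and Belomestny (2026) study simulation at a single state.

I know of no earlier matching upper and lower bounds for grids chosen in advance for the present class.

Several of the tools are borrowed. The grids are built by repeated halving, following the transference principle (see Aistleitner, Bilyk and Nikolov, 2018). Bansal and Jiang (2025) used subgaussian signs in this construction to combine the advantages of random and low discrepancy points for a fixed integrand. The use of partial sums for one coordinate comes from Nikolov (2017). The $\sqrt{d/N}$ bound adapts Heinrich *et al.* (2001), and the exponent $1/2+1/(2d)$ also occurs in the discrepancy of half-spaces (Alexander, 1990; Matoušek, 1995). The main new steps are a bound that holds simultaneously for all maxima of functions of bounded variation, and a matching lower bound derived from the Bohnenblust–Hille inequality.

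Section 2 reduces the error in $V_N$ to a nonlinear form of discrepancy. Section 3 introduces the test problems and proves the lower bound. Section 4 constructs the grids that attain it. Section 5 compares them with the classical grids, and section 6 concludes.

## 2. Background on DDPs, Variation, and Approximation Error Bounds

The letters $c,C$ denote positive absolute constants, and subscripts show any dependence on parameters. I write $\lambda$ for Lebesgue measure on $S$ and identify a grid with its empirical measure. Thus $(P-\lambda)F$ is the error in integrating $F$ over the grid. The coordinates of $x\in S$ are $x_1,\dots,x_d$, and $f^+=\max(f,0)$.

### 2.1 Two Classes of DDPs

**Definition 2.1:** *Suppose $f(x)=\int 1\{x\ge y\}\mu(dy)$ for a finite signed measure $\mu$ on $S$, where $x\ge y$ is meant coordinatewise. Then $\|f\|_v=|\mu|(S)$.*

These are the right-continuous functions of bounded Hardy–Krause variation, and $\|f\|_v$ is $|f(0)|$ plus the variation anchored at $0$ (Aistleitner and Dick, 2015). Clearly $\|f\|\le\|f\|_v$. Since an intersection of orthants is an orthant, $\|fg\|_v\le\|f\|_v\|g\|_v$. If the partial derivatives of $f$ of order at most one in each variable are continuous, then $\|f\|_v$ is at most the sum of their supremum norms, including that of $f$.

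Let $\|f\|_L$ be $\|f\|$ plus the Lipschitz constant of $f$ for the maximum norm on $S$.

**Definition 2.2:** *For $K\ge1$, the class $\mathcal B(K)$ consists of the DDPs with Borel measurable $p$ such that, for all $s,s',a$,*

$$\|u(\cdot,a)\|_v\le1,\qquad\|p(\cdot|s,a)\|_v\le K,\qquad\|p(s'|\cdot,a)\|_v\le K.$$

*The class $\mathcal L(K)$ is defined in the same way with $\|\cdot\|_L$ in place of $\|\cdot\|_v$.*

### 2.2 Error Bounds for DDPs Via the Bellman Discrepancy

Let $D(P)$ be the supremum of $|P(B)-\lambda(B)|$ over boxes $B$, that is, products of intervals. It is within a factor $2^d$ of the star discrepancy. Grids have *low discrepancy* if $D(P)=O((\log N)^d/N)$. Definition 2.1 immediately gives the Koksma–Hlawka inequality $|(P-\lambda)f|\le\|f\|_vD(P)$.

**Definition 2.3:** *Let $\mathcal M$ be the set of functions $F=\max(f_1,\dots,f_m)$ with all $\|f_a\|_v\le1$. The Bellman discrepancy of $P$ is $\Delta(P)=\sup_{F\in\mathcal M}|(P-\lambda)F|$.*

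**Lemma 2.1:** *Suppose $|u|\le1$ and put $W=(1-\beta)V$. Then*

$$\|V-V_N\|\le\frac1{(1-\beta)^2}\sup_{s,a}\Big\{\big|(P-\lambda)[Wp(\cdot|s,a)]\big|+\big|(P-\lambda)p(\cdot|s,a)\big|\Big\}.\tag{2.1}$$

*For every problem in $\mathcal B(K)$,*

$$\|V-V_N\|\le\frac{2K^2}{(1-\beta)^2}\,\Delta(P).\tag{2.2}$$

**Proof:** Fix $s,a$ and write $p=p(\cdot|s,a)$ and $E=\sum_iV(s_i)p_N(s_i|s,a)$. Then $E\cdot P(p)=P(Vp)$, even when $P(p)=0$. Hence

$$E-\lambda(Vp)=(P-\lambda)(Vp)-E\cdot(P-\lambda)p.$$

Now use $|E|\le1/(1-\beta)$ and $\|V-V_N\|\le\|\Gamma(V)-\Gamma_N(V)\|/(1-\beta)$ to obtain (2.1).

Let $Q_a(s)$ be the expression in brackets in (1.1). Integrating over $s'$ the measures that represent $p(s'|\cdot,a)$ gives

$$\|Q_a\|_v\le1+\frac{\beta K}{1-\beta}\le\frac K{1-\beta}.$$

Since $p\ge0$, we have $Wp=\max_{a'}[(1-\beta)Q_{a'}\,p]\in K^2\mathcal M$. Also $p\in K\mathcal M$. This proves (2.2). ∎

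### 2.3 A Replacement for the Koksma–Hlawka Inequality

The next bound has the same form as the classical bound on the discrepancy of convex sets (see Niederreiter, 1992). Theorem 5.1 shows that its exponent cannot be improved.

**Theorem 2.1:** *Every grid satisfies $\Delta(P)\le6dm\,D(P)^{1/d}$.*

**Proof:** Write $D=D(P)$. Since $\Delta(P)\le2$, we may assume $D^{-1/d}\ge2$. Put $q=\lfloor D^{-1/d}\rfloor-1$, so that $q\ge D^{-1/d}/3$. Let $F=\max_af_a\in\mathcal M$, let $\mu_a$ represent $f_a$, and let $\mu^j$ be the $j$th marginal of $\sum_a|\mu_a|$.

On each axis $j\ge2$, start from $t_0=0$ and set $t_{i+1}=\inf\{t:\mu^j((t_i,t])>m/q\}$ for as long as possible. This cuts the axis into at most $q+1$ intervals, each closed on the left. Moving $x_j$ to the left endpoint of its interval changes every $f_a$, and hence $F$, by at most $m/q$.

Do this for all $j\ge2$. The resulting function is a sum of at most $(q+1)^{d-1}$ terms, each the indicator of a box in $x_2,\dots,x_d$ times a function $\varphi(x_1)$. In one variable, the norm $\|\cdot\|_v$ of a maximum is at most the sum of the norms, so $\|\varphi\|_v\le m$. Therefore

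$$|(P-\lambda)F|\le2(d-1)m/q+m(q+1)^{d-1}D\le6dmD^{1/d}.\qquad∎$$

### 2.4 Stochastic Error Bounds

For a random variable $Y$, let $\|Y\|_\psi=\inf\{t>0:E\exp(Y^2/t^2)\le2\}$. I use the following standard results (see Vershynin, 2018, chapters 2 and 8). First,

$$E\max_{i\le R}|Y_i|\le C\sqrt{\log(2R)}\,\max_i\|Y_i\|_\psi.\tag{2.3}$$

Second, *Talagrand's comparison inequality*: suppose $0\in T\subset\mathbb R^n$, $Y_0=0$ and $\|Y_t-Y_{t'}\|_\psi\le\sigma\|t-t'\|_2$ on $T$. Then $E\sup_T|Y_t|\le C\sigma E\sup_T\langle g,t\rangle$, where $g$ is standard Gaussian.

Third, by Dudley's inequality, the expected supremum of the absolute Gaussian or Rademacher sums over a class of subsets of $n$ points with VC dimension $v$ is at most $C\sqrt{vn}$. Orthants have VC dimension $d$, and boxes have VC dimension $2d$.

**Lemma 2.2:** *Let $X\subset S$ be finite. Let $(\epsilon_x)_{x\in X}$ be random signs with $\|\sum_x\epsilon_xw_x\|_\psi\le\sigma\|w\|_2$ for every vector $w$. Then*

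$$E\sup_{F\in\mathcal M}\Big|\sum_x\epsilon_xF(x)\Big|\le C\sigma m\sqrt{d|X|}.$$

**Proof:** Index the process by the arrays $t=(f_a(x))_{a,x}$. The map $t\mapsto(\max_at_{a,x})_x$ does not increase Euclidean distances, so the comparison inequality applies. The Gaussian supremum is a sum of $m$ terms, each with mean $E\sup_y|\sum_xg_x1\{x\ge y\}|\le C\sqrt{d|X|}$. ∎

By symmetrization, a grid of $N$ independent uniform points satisfies

$$E\Delta(P)\le Cm\sqrt{d/N},\qquad ED(P)\le C\sqrt{d/N}.\tag{2.4}$$

The suprema over $\mathcal M$ are measurable, because each $f_a$ is a pointwise limit of functions of norm at most one whose measures have finitely many rational atoms and rational weights.

## 3. Test Problems and a Lower Bound for Every Grid

### 3.1 The Test Problems

Each period a worker is offered a one-period job whose $d$ attributes $s$ are drawn uniformly from $S$. Declining pays $0$ and accepting pays $f(s)$. Thus the *test problem with payoff $f$* has $p\equiv1$, $u(\cdot,1)=0$, and $u(\cdot,a)=f$ for $a\ge2$. It belongs to $\mathcal B(1)$ if $\|f\|_v\le1$. Its true and approximate solutions are

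$$V=f^++\frac\beta{1-\beta}\lambda(f^+),\qquad V_N=f^++\frac\beta{1-\beta}P(f^+),$$

so that

$$\|V-V_N\|=\frac\beta{1-\beta}\,\big|(P-\lambda)f^+\big|.\tag{3.1}$$

By the central limit theorem, random grids have error of exact order $N^{-1/2}$ whenever $f^+$ has positive variance. Together with (2.2) and (2.4), this proves the middle line of (1.3).

The lower bounds rest on one observation. A product $\prod_je^{i\theta_j(x_j)}$ can have variation of the order of the *product* of the variations of its factors. Yet it is a mixture of positive parts of additive functions, whose variation is of the order of the *sum*.

**Lemma 3.1:** *Let $\nu$ be a finite signed measure on $S$, and let $\theta:S\to[0,2\pi d]$ be measurable. There is a $\tau\in[-1,2\pi d]$ such that*

$$\big|\nu\big((\theta-\tau)^+\big)\big|\ge\frac{|\nu(e^{i\theta})|}{2\pi d+3}.$$

**Proof:** For $0\le t\le2\pi d$, Taylor's formula gives

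$$e^{it}=(t+1)^++(i-1)t^+-\int_0^{2\pi d}(t-\tau)^+e^{i\tau}d\tau.$$

The coefficients have total absolute weight $1+\sqrt2+2\pi d<2\pi d+3$. Put $t=\theta(x)$ and integrate against $\nu$. ∎

### 3.2 A Worst Case Lower Bound

I use the inequality of Bohnenblust and Hille (1931), with a constant that follows from Bayart, Pellegrino and Seoane-Sepúlveda (2014). For every finite complex array $T$ with $d$ indices,

$$\Big(\sum_k|T(k)|^{\frac{2d}{d+1}}\Big)^{\frac{d+1}{2d}}\le C\sqrt d\,\max\Big|\sum_kT(k)\,z_1(k_1)\cdots z_d(k_d)\Big|,\tag{3.2}$$

where the maximum is over complex numbers $z_j(k_j)$ of modulus one.

**Lemma 3.2:** *Let $\nu=\sum_{i=1}^Nw_i\delta_{s_i}-\lambda$, with arbitrary points and real weights. Let $J\subset[0,1)$ be an interval closed on the left and open on the right. There is an $f$ with $\|f\|_v\le1$, vanishing when $x_1\notin J$, such that*

$$|\nu(f^+)|\ge c\,d^{-5/2}\,|J|\,N^{-1/2-1/(2d)}.$$

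**Proof:** Choose powers of two $q_1,\dots,q_d$, within a factor of two of each other, whose product $M$ lies in $[2N,4N)$. Then $q_j\le2M^{1/d}$. Cut $J$ into $q_1$ equal intervals, and cut each axis $j\ge2$ into $q_j$ equal intervals. Let $T(k)$ be the $\nu$-measure of cell $k$ in the resulting partition of $J\times[0,1]^{d-1}$.

At least $M/2$ cells contain no grid point, and for these $|T(k)|=|J|/M$. So the left side of (3.2) is at least $\frac12|J|M^{-1/2+1/(2d)}$. Write the maximizers in (3.2) as $z_j=e^{i\theta_j}$, where the $\theta_j$ are step functions with values in $[0,2\pi)$ and $\theta_1=0$ off $J$. With $\theta(x)=\sum_j\theta_j(x_j)$, this gives

$$\big|\nu\big(1_J(x_1)e^{i\theta}\big)\big|\ge c\,d^{-1/2}|J|M^{-1/2+1/(2d)}.$$

Apply Lemma 3.1 to $1_J(x_1)\nu$. It yields $g=1_J(x_1)(\theta-\tau)$ with $|\nu(g^+)|\ge c\,d^{-3/2}|J|M^{-1/2+1/(2d)}$. Finally $\|\theta_j\|_v\le2\pi(q_j+1)$, so $\|g\|_v\le CdM^{1/d}$. Take $f=g/\|g\|_v$. ∎

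**Theorem 3.1:** *Consider any grid of $N$ points and any transition probabilities $p_N(s_i|s,a)$, not necessarily of the form (1.2). Both may depend on $p$ and $\beta$, but not on $u$. Then some test problem in $\mathcal B(1)$ has*

$$\|V-V_N\|\ge c\,\beta\,d^{-5/2}N^{-1/2-1/(2d)}.$$

**Proof:** Take the discretization used for $p\equiv1$. Let $\bar s=(1,\dots,1)$ and $w_i=p_N(s_i|\bar s,1)$. Let $\nu$ and $f$ be as in Lemma 3.2 with $J=[0,1)$, so that $f(\bar s)=0$.

Consider the test problem with payoff $(f-1\{s\ge\bar s\})/2$. Its value function is $f^+/2$ plus a constant, so its values differ by at most $1/2$. At $\bar s$, action 1 pays $1/2$ more than the others, and it therefore attains the maximum in $\Gamma_N(V)(\bar s)$. Hence

$$\Gamma_N(V)(\bar s)-V(\bar s)=\beta\,\nu(f^+)/2.$$

The result follows from $\|\Gamma_N(V)-V\|\le(1+\beta)\|V-V_N\|$. ∎

### 3.3 Generating Fixed Test Problems

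The rates in Rust (1997b) refer to a fixed problem as $N\to\infty$. The next lemma combines a sequence of difficult problems into one. Let $J_n=[\frac1{n+1},\frac1n)$.

**Lemma 3.3:** *Let $P_n$ be grids. Suppose $f_n$ vanishes when $x_1\notin J_n$ and $\sum_n\|f_n\|_v\le1$. Put $e_n=|(P_n-\lambda)f_n^+|$ and $f=\sum_nt_nf_n$, where the $t_n$ are independent and uniform on $[0,1]$. Then $|(P_n-\lambda)f^+|$ has mean at least $e_n/4$. Almost surely it is at least $e_n/n^2$ for all large $n$.*

**Proof:** The $J_n$ are disjoint, so $f^+=\sum_nt_nf_n^+$. Given the other coefficients, $(P_n-\lambda)f^+$ is an affine function of $t_n$ with slope $\pm e_n$. Its absolute value therefore has mean at least $e_n/4$, and is less than $e_n/n^2$ with probability at most $2/n^2$. Apply the Borel–Cantelli lemma. ∎

Take $f_n$ to be $1/(2n^2)$ times the function given by Lemma 3.2 for $\nu=P_n-\lambda$ and $J=J_n$. By (3.1) we obtain:

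**Theorem 3.2:** *Fix $d$, $\beta$ and an integer $b\ge2$. Let $P_n$ be any grids with $N=b^n$ points, used with (1.2). There is a prior on test problems in $\mathcal B(1)$ such that $\|V-V_N\|\ge N^{-1/2-1/(2d)-o(1)}$ as $n\to\infty$, both on average and for almost every problem.*

In particular, no sequence of grids achieves the rate $(\log N)^d/N$ on every fixed problem in $\mathcal B(1)$.

## 4. Low Discrepancy Grids That Attain the Lower Bound

**Theorem 4.1:** *Let $N\ge2$ be a power of two. There is a grid $P$ of $N$ points with*

$$D(P)\le C_d\frac{(\log N)^{d-1/2}}N\tag{4.1}$$

*such that, for all $K$ and $\beta$, every problem in $\mathcal B(K)$ satisfies*

$$\|V-V_N\|\le\frac{K^2}{(1-\beta)^2}\min\Big\{Cm\sqrt{\frac dN},\ \ C_{d,m}\frac{(\log N)^{d/2+2}}{N^{1/2+1/(2d)}}\Big\}.\tag{4.2}$$

*Given also a discount factor $\beta$, a bound $K$, and a prior $\pi$ on $\mathcal L(K)$ that is Borel for uniform convergence, the grid can be chosen so that in addition*

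$$\int\|V-V_N\|\,d\pi\le\frac{CmK^2\sqrt d}{(1-\beta)^2}\cdot\frac{(\log N)^{3/2}}{N^{1/2+1/d}}.\tag{4.3}$$

The proof occupies sections 4.1 to 4.4. It uses two results from discrepancy theory.

**Theorem A** (Kulkarni, Reis and Rothvoss, 2024): *For any vectors $v_1,\dots,v_R$ of Euclidean norm at most one, there are random signs $\epsilon_i$ such that $\|\sum_{i\le r}\epsilon_i\langle v_i,w\rangle\|_\psi\le10\|w\|_2$ for every $r\le R$ and every $w$.*

**Theorem B** (Aistleitner, Bilyk and Nikolov, 2018): *For every probability measure $\mu$ on $S$ and every integer $q\ge2$, there are $q$ points whose empirical measure differs from $\mu$ by at most $C_d(\log q)^{d-1/2}/q$ on every box $[0,x]$.*

### 4.1 Construction of the Grid

Write $N=2^n$. Let $X_{2n}$ consist of $2^{2n}$ independent uniform points. For $k=2n-1,\dots,n$, I select a subset $X_k$ containing half of the points of $X=X_{k+1}$. The final grid is $P=X_n$. Each halving balances two families of sets.

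*Cells.* The cube is the only cell of level $0$. The cells of level $l+1$ are obtained by bisecting those of level $l$ along coordinate $1+(l\bmod d)$, using intervals closed on the left. There are $2^l$ cells of level $l$, and their sides have length at most $h_l=2\cdot2^{-l/d}$. I use levels $0,\dots,k$, so each point lies in $k+1$ cells.

*Rank boxes.* For each $j<d$, rank the points of $X$ by their $j$th coordinate. A *block* is a set of points whose ranks form a dyadic interval. A rank box is an intersection of one block for each $j<d$, and rank boxes are indexed by these choices of blocks. Each point lies in $(k+2)^{d-1}$ of them.

To each $x\in X$ attach the unit vector

$$v_x=\frac1{\sqrt3}\Big(\mathbf e_x,\ \frac{(1\{x\in T\})_T}{(k+1)^{1/2}},\ \frac{(1\{x\in R\})_R}{(k+2)^{(d-1)/2}}\Big).$$

Here $\mathbf e_x$ is a coordinate vector of $\mathbb R^X$, $T$ runs over cells, and $R$ runs over rank boxes. Order the points by their last coordinate, draw signs $\epsilon_x$ from Theorem A, and put

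$$Z(F)=\sum_{x\in X}\epsilon_xF(x).$$

Reverse $|Z(1)|/2$ of the signs so that exactly half are positive, and let $X_k$ consist of the points with positive sign. Then

$$|(X_k-X_{k+1})F|\le2^{-k-1}\big(|Z(F)|+|Z(1)|\,\|F\|\big).\tag{4.4}$$

To make use of the cells, let $o(T)$ be the lower corner of $T$, and define a vector of increments $z(F)$ as follows:

- $z_S=F(0)$;
- $z_T=F(o(T))-F(o(T'))$ for a cell $T$ with parent $T'$;
- $z_x=F(x)-F(o(T))$ for $x\in X$, where $T$ is the cell of level $k$ containing $x$.

These telescope: $F(x)=z_x+\sum_{T\ni x}z_T$.

**Lemma 4.1:** *Conditionally on $X$, every function $F$ and every box $B$ satisfy*

$$\|Z(F)\|_\psi\le C\Big(\sum_{x\in X}F(x)^2\Big)^{1/2},\tag{4.5}$$

$$\|Z(F)\|_\psi\le C\sqrt k\,\|z(F)\|_2,\tag{4.6}$$

$$\|Z(1_B)\|_\psi\le C_dk^{d-1}.\tag{4.7}$$

**Proof:** We have $F(x)=\langle v_x,w\rangle$ both for $w=\sqrt3\,((F(x))_x,0,0)$ and for $w=\sqrt3\,((z_x)_x,\sqrt{k+1}\,(z_T)_T,0)$. Theorem A gives (4.5) and (4.6).

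An interval of ranks is a disjoint union of at most $2k+2$ blocks. So the points satisfying the first $d-1$ constraints of $B$ form a disjoint union of at most $(2k+2)^{d-1}$ rank boxes. The indicator of this union is $\langle v_x,w\rangle$ for some $w$ with $\|w\|_2\le C_dk^{d-1}$. The last constraint selects consecutive points in the chosen order. Hence $Z(1_B)$ is a difference of two of the partial sums in Theorem A, which gives (4.7). ∎

In particular (4.6) gives $E|Z(1)|\le C\sqrt k$. The contribution of this term to (4.4) is absorbed in each of the bounds below. To sum over the halvings, I use $\sum_{l\ge k}l^\gamma2^{-\kappa l}\le C_\gamma k^\gamma2^{-\kappa k}$, valid for $\gamma\ge0$ and $\kappa\ge1/2$.

### 4.2 Discrepancy and Dependence on the Dimension

Boxes cut out at most $(2^{k+1}+1)^{2d}$ subsets of $X$. By (2.3) and (4.7), $E\sup_B|Z(1_B)|\le C_dk^{d-1/2}$. Sum (4.4) over the halvings, and use (2.4) for $X_{2n}$. For $n\le k\le2n$ this gives

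$$ED(X_k)\le C_d\big(2^{-n}+k^{d-1/2}2^{-k}\big)\le C_d2^{-k/2}.\tag{4.8}$$

Similarly, Lemma 2.2 and (4.5) give $E\sup_{\mathcal M}|Z(F)|\le Cm\sqrt{d2^k}$. Therefore

$$E\Delta(P)\le Cm\sqrt{d/N}.\tag{4.9}$$

### 4.3 The Worst Case Rate

Although a maximum need not have bounded variation, the sum of its absolute increments remains under control.

**Lemma 4.2:** *The quantity $\Lambda=\sup_{F\in\mathcal M}\|z(F)\|_1$ satisfies $E\Lambda\le C_{d,m}2^{k(1-1/d)}$.*

**Proof:** Each entry of $z(\max_af_a)$ is bounded in absolute value by the sum of the absolute values of the corresponding entries of the $z(f_a)$. By Definition 2.1, it therefore suffices to bound $\|z(G)\|_1$ uniformly over orthant indicators $G=1\{x\ge y\}$.

Such a $G$ is constant on a cell unless, for some $j$, the $j$th side of the cell contains $y_j$. At level $l$ these exceptional cells lie in $d$ slabs of width at most $h_l$, so there are at most $d2^lh_l$ of them. Each has two children. The slabs at level $k$ contain at most $d2^{k+1}(h_k+D(X))$ points of $X$. Hence

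$$\|z(G)\|_1\le1+2d\sum_{l<k}2^lh_l+d2^{k+1}\big(h_k+D(X)\big).$$

Now use (4.8) and $d\ge2$. ∎

**Lemma 4.3:** $E\sup_{F\in\mathcal M}|Z(F)|\le C_{d,m}\,k^{d/2+2}\,2^{k(1/2-1/(2d))}$.

**Proof:** Condition on $X$. Let $F=\max_af_a\in\mathcal M$ and $q\in\{2,4,\dots,2^k\}$. Write the measure of $f_a$ as $\alpha^+\mu^+-\alpha^-\mu^-$, where $\mu^\pm$ are probability measures, $\alpha^\pm\ge0$, and $\alpha^++\alpha^-\le1$. Replace $\mu^\pm$ by the $q$-point measures of Theorem B, and round $\alpha^\pm$ down to multiples of $1/q$. Taking the maximum over $a$ gives $F_q\in\mathcal M$ with

$$\|F-F_q\|\le C_dk^d/q.$$

This also holds for $q=1$ with $F_1=0$.

Orthants cut out at most $(2^{k+1}+1)^d$ subsets of $X$. So as $F$ varies, $F_q$ has at most $[(q+1)^2(2^{k+1}+1)^{2dq}]^m$ restrictions to $X$. For $q<2^k$, the differences $H_q=F_{2q}-F_q$ therefore give rise to at most $\exp(C_{d,m}qk)$ distinct random variables $Z(H_q)$.

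The entries of $z(H_q)$ are at most $C_dk^d/q$ in absolute value, and $\|z(H_q)\|_1\le2\Lambda$. Thus

$$\|z(H_q)\|_2^2\le C_dk^d\Lambda/q.$$

By (2.3) and (4.6),

$$E\Big[\sup_F|Z(H_q)|\ \Big|\ X\Big]\le C_{d,m}\sqrt{qk}\cdot\sqrt k\cdot\sqrt{k^d\Lambda/q}=C_{d,m}k^{d/2+1}\sqrt\Lambda.$$

The factors involving $q$ cancel. Now write $F$ as the sum of the $k$ functions $H_1,H_2,H_4,\dots,H_{2^{k-1}}$ and the remainder $F-F_{2^k}$. The remainder contributes at most $2^{k+1}\|F-F_{2^k}\|\le C_dk^d$ to $|Z(F)|$. Hence

$$E\sup_F|Z(F)|\le C_{d,m}k^{d/2+2}\sqrt{E\Lambda}+C_dk^d,$$

and Lemma 4.2 completes the proof. ∎

Summing (4.4), and using (2.4) for $X_{2n}$, we obtain

$$E\Delta(P)\le C_{d,m}(\log N)^{d/2+2}N^{-1/2-1/(2d)}.\tag{4.10}$$

### 4.4 The Average Case Rate

Fix a problem in $\mathcal L(K)$. By (1.1), the function $W=(1-\beta)V$ is bounded by $1$ and has Lipschitz constant at most $K$. Fix an action $a$, and let $F_s$ denote either of the two families $Wp(\cdot|s,a)$ and $p(\cdot|s,a)$ in (2.1). Then $\|F_s\|\le K$, the Lipschitz constant of $F_s$ is at most $2K^2$, and $\|F_s-F_t\|\le K\|s-t\|_\infty$. Since $d\ge2$,

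$$\|z(F_s)\|_2^2\le K^2+4K^4\Big(\sum_{l=1}^k2^lh_{l-1}^2+2^{k+1}h_k^2\Big)\le CK^4\,k\,2^{k(1-2/d)}.$$

Choose $2^{kd}$ values of $s$ that come within $2^{-k}$ of every point of $S$. Moving $s$ to the nearest of them changes $Z(F_s)$ by at most $2K$. So (2.3) and (4.6) give

$$E\sup_s|Z(F_s)|\le CK^2\sqrt d\,k^{3/2}\,2^{k(1/2-1/d)}.$$

The same discretization of $s$ with $k=2n$, together with Hoeffding's inequality, gives $E\sup_s|(X_{2n}-\lambda)F_s|\le CK\sqrt{dn}/N$.

Now sum over the halvings and the $2m$ families, apply (2.1), and integrate with respect to $\pi$. This shows that (4.3) holds in expectation over the construction.

We have bounded the means of four nonnegative random variables: $D(P)$ by the first inequality in (4.8), $\Delta(P)$ by each of (4.9) and (4.10), and the left side of (4.3). By Markov's inequality, with probability at least $1/5$ none of them exceeds five times its bound. Any such realization, together with (2.2), proves Theorem 4.1. ∎

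**Corollary:** *For $0<\varepsilon<1$, a single low discrepancy grid with*

$$N=O\Big(\frac{d\,m^2K^4}{(1-\beta)^4\varepsilon^2}\Big)$$

*points solves every problem in $\mathcal B(K)$ to accuracy $\varepsilon$. Given this grid, policy iteration is deterministic, and its number of evaluations and arithmetic operations is polynomial in $d$, $m$, $K$, $1/(1-\beta)$ and $1/\varepsilon$.*

The second statement holds because each step of policy iteration costs $O(N^3+mN^2)$ operations and multiplies the error by at most $\beta$.

The exponent in (4.3) cannot be improved uniformly over priors. By (3.1) the problem includes integration of Lipschitz functions, so the lower bound of Bakhvalov (1959) applies.

## 5. Comparison with Sobol', Tezuka, and Other Classical Grids

**Definition 5.1:** *A grid of $N$ points in $[0,1)^d$ is digital in base $b$ if the following holds for every $\ell\ge1$. The $b^\ell$ equal intervals of each axis can be labelled bijectively by an abelian group $G$, so that the labels of the occupied cubes lie in a coset of a subgroup of $G^d$ with fewer than $bN$ elements.*

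In a digital sequence, the digits of a point are linear functions of the digits of its index, and the first $N$ indices have $\lceil\log_bN\rceil$ digits. The definition therefore covers the first $N$ points of the Sobol' sequence, with $b=2$. It also covers the Faure and Tezuka (generalized Faure) sequences, where $b$ is the least prime not less than $d$. Scrambling the digits only permutes the labels, so every scrambled version is covered as well.

The argument below uses the familiar dual group of such a grid. For lattices, a related argument gives a lower bound of order $N^{-1/d}$ on the discrepancy of convex sets (Pillichshammer and Sonnleitner, 2020).

### 5.1 The Worst Case

**Theorem 5.1:** *Let $P$ be one of the following grids of $N$ points:*

1. *a digital grid in base $b$;*
2. *the first $N$ points of a Halton sequence with largest base $b$;*
3. *a lattice or Kronecker grid $\{k\alpha+\gamma\bmod1:0\le k<N\}$, in which case put $b=2$.*

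*Then some test problem in $\mathcal B(1)$, with an additively separable payoff, has*

$$\|V-V_N\|\ge\frac\beta{1-\beta}\cdot\frac{N^{-1/d}}{400\,d^2\,b^{3/2}}.\tag{5.1}$$

**Proof:** Suppose $\theta_j:[0,1]\to[0,2\pi]$ and $\|\theta_j\|_v\le2\pi q$, where $q\ge1$. Put $\theta(x)=\sum_j\theta_j(x_j)$. Then $\|\theta-\tau\|_v\le4\pi dq$ for every $\tau$ in Lemma 3.1. So some payoff $f=(\theta-\tau)/(4\pi dq)$ has $\|f\|_v\le1$ and

$$|(P-\lambda)f^+|\ge\frac{|(P-\lambda)e^{i\theta}|}{120\,d^2q}.\tag{5.2}$$

In each case I choose $\theta$ with $\lambda(e^{i\theta})=0$ and $|P(e^{i\theta})|$ large.

*Case 1.* Take the least $\ell$ with $b^{d\ell}\ge bN$, and put $q=b^\ell\le b^{3/2}N^{1/d}$. The subgroup in Definition 5.1 is then proper, so some nontrivial character of $G^d$ is constant on the coset. This character is a product $\prod_je^{i\theta_j(x_j)}$, where each $\theta_j$ is constant on $q$ equal intervals. Its integral is $0$, and its grid average has modulus $1$.

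*Case 2.* Let $q_j$ be the least power of the $j$th base that is at least $(4N)^{1/d}$. Then $q=\max_jq_j\le2bN^{1/d}$ and $M=\prod_jq_j\ge4N$. The interval of length $1/q_j$ containing coordinate $j$ of point $k$ corresponds bijectively to $k\bmod q_j$. By the Chinese remainder theorem, $e^{2\pi ik/M}$ is a product of nontrivial characters of these residues. This defines $e^{i\theta}$, with integral $0$. Its values on the grid lie in a quarter circle, so their average has modulus at least $1/\sqrt2$.

*Case 3.* Let $L=\lfloor(4N)^{1/d}\rfloor$. By the pigeonhole principle, there is a nonzero integer vector $h$ with all $|h_j|\le L$ such that $h\cdot\alpha$ is within $1/(4N)$ of an integer. The function $e^{2\pi ih\cdot x}$ has integral $0$, and its values on the grid lie in a quarter circle. With braces denoting fractional part, take $\theta_j(t)=2\pi\{h_jt\}$ if $h_j\ge0$ and $\theta_j(t)=2\pi(1-\{|h_j|t\})$ otherwise. Then we may take $q=2L+1\le5N^{1/d}$.

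In each case (5.2) and (3.1) give (5.1). ∎

Together with Theorem 2.1 and (2.2), this proves the first line of (1.3). For fixed $\beta$, and an accuracy $\varepsilon$ equal to a suitable inverse polynomial in $d$, the Sobol' and Tezuka grids need at least $2^d$ points. The grids of section 4 need polynomially many.

### 5.2 Fixed Problems and the Average Case

The slow rate persists when the problem is held fixed and the payoff is differentiable.

**Theorem 5.2:** *Fix $d$, $\beta$, $b$ and an integer $r\ge1$. Let $P_n$ be low discrepancy digital grids in base $b$ with $N=b^n$ points. There is a prior on test problems in $\mathcal B(1)\cap\mathcal L(1)$, whose payoffs have continuous partial derivatives of order up to $r$ in each variable, such that*

$$\|V-V_N\|\ge N^{-r/d-o(1)}\qquad(n\to\infty),$$

*both on average and for almost every problem.*

**Proof:** In this proof constants may depend on the fixed parameters and the sequence of grids. Fix a smooth, nonnegative, nonzero function $\rho$ supported in $(0,1)$. Let $\rho_n(x)$ be the function of $x_1$ obtained by rescaling the argument of $\rho$ from $[0,1)$ to $J_n$. Then $I=\lambda(\rho_n)$ is of order $n^{-2}$, the norm $\|\rho_n\|_v$ is bounded, and the derivatives of $\rho_n$ up to order $r$ are $O(n^{2r})$.

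Let $\chi=\prod_je^{i\varphi_j(x_j)}$ be the character from Case 1 above, with $\varphi_j\in[0,2\pi)$. Its number $q$ of intervals per axis is of order $N^{1/d}$. Since $d\ge2$, both $1/q$ and $qD(P_n)$ are $o(I)$.

If $\chi$ depended only on $x_1$, we would have $1=|(P_n-\lambda)\chi|\le qD(P_n)$, which is false for large $n$. So some factor with $j\ge2$ has mean zero, and $\lambda(\rho_n\chi)=0$. Since $\chi$ is constant on the grid,

$$|(P_n-\lambda)(\rho_n\chi)|=P_n(\rho_n)=I+o(I).\tag{5.3}$$

Next I smooth the steps. Let $\delta=1/(16d)$. Fix a smooth $\eta:[0,1]\to[0,1]$ that vanishes near both endpoints and equals one on $[\delta,1-\delta]$. Put

$$\theta(x)=\sum_j\varphi_j(x_j)\,\eta(\{qx_j\}).$$

This function is smooth, and $e^{i\theta}=\chi$ outside the sets $A_j=\{x:\{qx_j\}\notin[\delta,1-\delta)\}$.

We have $\lambda(\rho_n1_{A_j})=2\delta I+O(1/q)$. By the Koksma–Hlawka inequality, $P_n(\rho_n1_{A_j})$ differs from this by $O(qD(P_n))$. So replacing $\chi$ by $e^{i\theta}$ changes (5.3) by at most

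$$2\sum_j(P_n+\lambda)(\rho_n1_{A_j})=I/2+o(I).$$

Lemma 3.1, applied to $\rho_n(P_n-\lambda)$, now gives $g_n=\rho_n(\theta-\tau)$ such that $|(P_n-\lambda)g_n^+|$ is at least a constant times $n^{-2}$ for large $n$.

Because $\theta$ is additive, every derivative of $g_n$ of order at most $r$ in each variable is $O(n^{2r}q^r)$. Put $f_n=\kappa\,2^{-\sqrt n}q^{-r}g_n$ for large $n$, and $f_n=0$ otherwise. The supremum norms of these derivatives of the $f_n$ are summable. For a small constant $\kappa>0$ we also have $\sum_n(\|f_n\|_v+\|f_n\|_L)\le1$. Finally,

$$|(P_n-\lambda)f_n^+|\ge N^{-r/d-o(1)},$$

so Lemma 3.3 and (3.1) complete the proof. ∎

For $r=1$, Theorem 2.1 supplies the matching upper bound. Thus there is a fixed problem, with a constant transition density and a continuously differentiable utility, on which the Sobol' grids of size $2^n$ have error $N^{-1/d+o(1)}$. The same holds for the Tezuka grids of size $b^n$. For $d\ge3$, random grids converge faster on these problems.

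In Theorems 5.1 and 5.2 the problem is chosen after the grids. A test problem fixed before a random nested scrambling has mean square error $o(1/N)$ (Owen, 1998). Theorem 5.1 shows that nevertheless no single realization of the scrambling serves the whole class.

## 6. Conclusion

This paper has found the best exponent that a discretization chosen independently of the utility function can achieve on DDPs of bounded variation. It is $1/2+1/(2d)$. Suitable low discrepancy grids attain it, and they break the curse of dimensionality in the worst case when $K$ and $m$ grow polynomially in $d$. They do converge faster than random grids, as Rust expected, but the largest possible worst case gain is of order $N^{1/(2d)}$ rather than $N^{1/2}$. Low discrepancy by itself guarantees only the exponent $1/d$, and this is all that the Sobol', Tezuka and Halton grids deliver.

The results have three limitations. First, $K$ bounds the transition density, and for products of spiked densities it grows exponentially in $d$. The "needle in the haystack" problem of Rust (1997b) and the criticism of Bray (2022) are therefore relevant to the polynomial bounds here, although they do not affect the exponents. Second, the lower bounds do not cover methods that adapt the grid or its weights to the utility function. Third, Theorem 4.1 is an existence result proved by a random construction. Finding explicit grids with the same properties, and determining the exact power of $\log N$ in (4.2), remain open problems.

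## 7. References

Aistleitner, C., Bilyk, D. and A. Nikolov (2018) "Tusnády's Problem, the Transference Principle, and Non-Uniform QMC Sampling" in *Monte Carlo and Quasi-Monte Carlo Methods 2016*, Springer. arXiv:1703.06127.

Aistleitner, C. and J. Dick (2015) "Functions of Bounded Variation, Signed Measures, and a General Koksma–Hlawka Inequality" *Acta Arithmetica* **167** 143–171.

Alexander, R. (1990) "Geometric Methods in the Study of Irregularities of Distribution" *Combinatorica* **10** 115–136.

Bakhvalov, N.S. (1959) "On the Approximate Calculation of Multiple Integrals" *Vestnik MGU* **4** 3–18.

Bansal, N. and H. Jiang (2025) "Quasi-Monte Carlo Beyond Hardy-Krause" *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*. arXiv:2408.06475.

Bayart, F., Pellegrino, D. and J.B. Seoane-Sepúlveda (2014) "The Bohr Radius of the $n$-Dimensional Polydisk Is Equivalent to $\sqrt{(\log n)/n}$" *Advances in Mathematics* **264** 726–746.

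Beck, C., Jentzen, A., Kleinberg, K. and T. Kruse (2025) "Nonlinear Monte Carlo Methods with Polynomial Runtime for Bellman Equations of Discrete Time High-Dimensional Stochastic Optimal Control Problems" *Applied Mathematics & Optimization* **91** 26.

Belomestny, D. (2026) "The Cost of Solving a Discounted Bellman Equation at One State" arXiv:2612.24076.

Belomestny, D., Schoenmakers, J. and V. Zorina (2025) "Weighted Mesh Algorithms for General Markov Decision Processes: Convergence and Tractability" *Journal of Complexity* **88** 101932.

Bohnenblust, H.F. and E. Hille (1931) "On the Absolute Convergence of Dirichlet Series" *Annals of Mathematics* **32** 600–622.

Bray, R.L. (2022) "A Comment on 'Using Randomization to Break the Curse of Dimensionality'" *Econometrica* **90** 1915–1929.

Chow, C.S. and J.N. Tsitsiklis (1989) "The Complexity of Dynamic Programming" *Journal of Complexity* **5** 466–488.

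Heinrich, S., Novak, E., Wasilkowski, G.W. and H. Woźniakowski (2001) "The Inverse of the Star-Discrepancy Depends Linearly on the Dimension" *Acta Arithmetica* **96** 279–302.

Kristensen, D., Mogensen, P.K., Moon, J.M. and B. Schjerning (2021) "Solving Dynamic Discrete Choice Models Using Smoothing and Sieve Methods" *Journal of Econometrics* **223** 328–360.

Kulkarni, J., Reis, V. and T. Rothvoss (2024) "Optimal Online Discrepancy Minimization" *Proceedings of the ACM Symposium on Theory of Computing*.

Matoušek, J. (1995) "Tight Upper Bounds for the Discrepancy of Half-Spaces" *Discrete & Computational Geometry* **13** 593–601.

Niederreiter, H. (1992) *Random Number Generation and Quasi-Monte Carlo Methods* SIAM, Philadelphia.

Nikolov, A. (2017) "Tighter Bounds for the Discrepancy of Boxes and Polytopes" *Mathematika* **63** 1091–1113.

Owen, A.B. (1998) "Scrambling Sobol' and Niederreiter–Xing Points" *Journal of Complexity* **14** 466–489.

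Owen, A.B. (2005) "Multidimensional Variation for Quasi-Monte Carlo" in J. Fan and G. Li (eds.) *Contemporary Multivariate Analysis and Design of Experiments*, World Scientific.

Pillichshammer, F. and M. Sonnleitner (2020) "A Note on Isotropic Discrepancy and Spectral Test of Lattice Point Sets" *Journal of Complexity* **58** 101441.

Rust, J. (1997a) "Using Randomization to Break the Curse of Dimensionality" *Econometrica* **65** 487–516.

Rust, J. (1997b) "A Comparison of Policy Iteration Methods for Solving Continuous-State, Infinite-Horizon Markovian Decision Problems Using Random, Quasi-random, and Deterministic Discretizations" manuscript, Yale University.

Rust, J., Traub, J.F. and H. Woźniakowski (2002) "Is There a Curse of Dimensionality for Contraction Fixed Points in the Worst Case?" *Econometrica* **70** 285–329.

Vershynin, R. (2018) *High-Dimensional Probability* Cambridge University Press.
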